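\documentclass[11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Creg}{\mathcal{C}}
\title{The Capacity Region of Two-User Gaussian MIMO Broadcast Channels with Side-Information and Confidential Messages Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study two-user broadcast channels in which the encoder knows the state noncausally and each message must be kept confidential from the unintended receiver. For Gaussian MIMO channels, and for finite semi-deterministic channels, the capacity region is known when either the state or the confidentiality constraint is removed. We prove that, in each of these two families, the region is uncomputable when both are present. No algorithm, given a channel with rational parameters, approximates the region to within a fixed gap. The same holds for every computable gap that is sublinear in the size of the channel, measured by the number of antennas or the logarithm of the alphabet sizes. The result concerns channels of unbounded size. In the Gaussian case its order is sharp, since a log-determinant bound is within half a bit per receive antenna of capacity. The main tool is a second-order low-SNR converse that is uniform in the block length and covers non-Gaussian codes. It identifies a boundary point of the region with an optimization over orthogonal matrices of arbitrary dimension, in which we encode the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
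\end{abstract}

\section{Introduction}
The capacity region of the broadcast channel (BC) \cite{Cover} is unknown in general, and Marton's inner bound was recently shown to be suboptimal \cite{HLL}. Two important families are nevertheless well understood: Gaussian multiple-antenna (MIMO) channels and semi-deterministic channels.

Both families remain tractable when the channel has a state known noncausally to the encoder, as in the model of Gel'fand and Pinsker \cite{GP}. For Gaussian MIMO channels, dirty-paper coding removes additive Gaussian interference at no cost \cite{Costa,SS}, so the region is that of \cite{WSS}. For semi-deterministic channels the region was found by Lapidoth and Wang \cite{LW}.

Both families also remain tractable, in the absence of a state, when each message must be hidden from the other receiver \cite{CK,LMSY}. The Gaussian MIMO region was found by Liu, Liu, Poor and Shamai \cite{LLPS}. The semi-deterministic region is given in \cite{XCC,GKP}.

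Nagananda, Murthy and Kishore \cite{NMK} asked what happens when side-information and confidentiality occur together. They called this model Class~III and proposed inner and outer bounds for it. For a related model they also sought bounds separated by a gap independent of the channel. We show that, for Class~III, neither matching computable bounds nor a fixed gap can be obtained, even within the two families above.

\subsection{Main contributions}
\begin{enumerate}
\item For two-user Gaussian MIMO channels of Class~III, with no bound on the number of antennas, non-achievability of a rate pair cannot be certified by any algorithm that works for all such channels. The region cannot be approximated within any computable gap sublinear in the number of antennas. The channels have constant rational gains, white Gaussian interference and a total power constraint.
\item The same holds for finite semi-deterministic channels of Class~III with unbounded alphabets.
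\item These results are complemented by a single-letter outer bound. It is tight when both receivers are deterministic, and it is within half a bit per receive antenna for Gaussian channels.
\end{enumerate}

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states and discusses the results. Achievability is proved in Section~\ref{sec:ach} and the converses in Section~\ref{sec:conv}. Section~\ref{sec:concl} concludes. The encoding of the halting problem in a matrix is in the appendix.

\section{System model and notation}\label{sec:model}
The channel is memoryless with law $p(y_1,y_2|x,w)$, and the state $W$ is i.i.d. The messages $M_1,M_2$ are uniform with rates $R_1,R_2$, and $M_1,M_2,W^N$ are independent. A stochastic encoder maps $(M_1,M_2,W^N)$ to $X^N$. Receiver $t\in\{1,2\}$ estimates $M_t$ from $Y_t^N$. We write $\bar t=3-t$. A rate pair is achievable if, along a sequence of codes, the error probabilities vanish and
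\[
I(M_t;Y_{\bar t}^N)=o(N),\qquad t=1,2.
\]
The capacity region $\Creg$ is the closed set of achievable pairs. It depends only on the two marginal channels. Rates are in nats unless stated otherwise.

A \emph{Gaussian channel} has the form
\[
Y_t=H_tX+G_tW+Z_t\in\R^{r_t},\qquad W\sim\mathcal N(0,I),\quad Z_t\sim\mathcal N(0,K_t),\quad K_t\succ0,
\]
with the constraint $\E|X^N|^2\le NP$. Its \emph{size} is $\dim X+\dim W+r_1+r_2$.

A \emph{semi-deterministic channel} has finite alphabets, and $Y_2$ is a function of $(X,W)$. Its size is $\lceil\log_2(|\mathcal X||\mathcal W||\mathcal Y_1||\mathcal Y_2|)\rceil$.

A channel is \emph{rational} if all its parameters are rational. An algorithm \emph{approximates $\Creg$ within $g$} if, given a rational channel of size $a$, it outputs a finite set of rational points at Hausdorff distance at most $g(a)$ from $\Creg$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\xi\|=(\E|\xi|^2)^{1/2}$. The standard Gaussian law in any dimension is $\gamma$. The quantity $D(A\Vert\gamma|U)$ is the relative entropy from $\gamma$ of the law of $A$ given $U$, averaged over $U$. A matrix acting on one channel use acts on a block by tensoring with the identity.

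\section{Main results}\label{sec:results}
\subsection{Single-letter bounds}
\begin{theorem}\label{thm:inner}
Let $V_1,V_2$ be finite or Euclidean random variables with joint law $p(w)p(v_1,v_2,x|w)p(y_1,y_2|x,w)$, satisfying the power constraint if there is one. Suppose that the mutual informations below are finite. Then $\Creg$ contains every nonnegative pair with
\begin{align*}
R_t&\le I(V_t;Y_t)-\max\{I(V_t;W),\,I(V_t;V_{\bar t},Y_{\bar t})\},\qquad t=1,2,\\
R_1+R_2&\le I(V_1;Y_1)+I(V_2;Y_2)-I(V_1;V_2)-I(V_1,V_2;W).
\end{align*}
\end{theorem}
See Section~\ref{sec:inner} for the proof.

Let $\mathcal O$ be the union over $p(x|w)$ of the nonnegative pairs with
\begin{equation}\label{eq:outer}
R_t\le\min\{I(X,W;Y_t|Y_{\bar t}),\,I(X;Y_t|W)\},\qquad R_1+R_2\le I(X;Y_1,Y_2|W).
\end{equation}
For Gaussian channels, we take $Z_1,Z_2$ independent and $(X,W)$ jointly Gaussian with $\E|X|^2\le P$.

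\begin{theorem}\label{thm:gap}
If the alphabets are finite and both outputs are functions of $(X,W)$, then $\Creg=\mathcal O$. For a Gaussian channel, $\Creg\subseteq\mathcal O$, and $(R_1,R_2)\in\mathcal O$ implies $((R_1-\delta)^+,(R_2-\delta)^+)\in\Creg$, where $\delta=\frac{r_1+r_2}{2}\log2$.
\end{theorem}
The two directions are proved in Sections~\ref{sec:gapach} and~\ref{sec:gapconv}.

\subsection{Uncomputability}
\begin{theorem}\label{thm:main}
The following statements hold for the family of rational Gaussian channels, and also for the family of rational semi-deterministic channels.
\begin{enumerate}
\item[(a)] No algorithm, given a channel and a rational rate pair, halts exactly when the pair lies outside $\Creg$. In particular, membership in $\Creg$ is undecidable.
\item[(b)] If $g$ is computable and $g(a)/a\to0$, then no algorithm approximates $\Creg$ within $g$.
\end{enumerate}
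\end{theorem}
The proof is in Section~\ref{sec:main}. It rests on the following evaluation of a boundary point.

\subsection{Two test channels}\label{sec:test}
Let $\Gamma$ be a rational positive definite $2d\times2d$ matrix. For a $dm\times dm$ matrix $O$, put
\begin{equation}\label{eq:q}
J_O=\begin{pmatrix}0&O^T\\O&0\end{pmatrix},\qquad
q(\Gamma)=\sup_{m\ge1}\ \max_{O\text{ orthogonal}}\ \frac1m\tr\big((\Gamma J_O)^2\big).
\end{equation}
The trace equals $|\Gamma^{1/2}J_O\Gamma^{1/2}|^2$, which is convex in $O$. The maximum is therefore unchanged if $O$ ranges over all contractions.

Let $\eps=1/j$ for an integer $j\ge2$. In both test channels, the input is $X=(X',X'')$ with $d$ and $k$ coordinates, and the state has $d$ coordinates. Receiver~1 observes a version of
\begin{equation}\label{eq:Y}
Y=\sqrt\eps\,\Gamma^{1/2}(A,B)+Z,\qquad Z\sim\gamma,
\end{equation}
together with a weak observation $E$ of a variable $C$. All noises introduced below are independent.

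\emph{The Gaussian test channel.} Take $k=4d/\eps^3$, $P=(d+k)(1-\eps)$ and
\[
A=W,\qquad Y_2=(B,C)=X+\sqrt\eps\,Z',\qquad E=\eps C+\sqrt{1-\eps^2}\,Z'',\qquad Y_1=(Y,E),
\]
where $Z',Z''$ are standard Gaussian. Multiplying $Y$ by $(\eps\Gamma)^{-1/2}$ makes the channel rational. Put
\[
I_E=-\frac k2\log(1-\eps^2+\eps^3),\qquad R^*=\frac{d+k}2\log\frac1\eps-I_E .
\]

\emph{The semi-deterministic test channel.} Divide $\R$ into $\kappa$ intervals of equal Gaussian measure. Let $[z]$ be the index of the interval containing $z$. Let $i^\sharp$ be a fresh draw from $\gamma$ conditioned on interval $i$. Both operations act coordinatewise. If $z\sim\gamma$, then $[z]^\sharp\sim\gamma$. We choose $\kappa$, by a finite search, so that $\E(z-[z]^\sharp)^2\le\eps^6$ for scalar $z\sim\gamma$.

All coordinates of $W$ and $X$ take values in $\{1,\dots,\kappa\}$, and $W$ is uniform. Take $k=d/\eps^2$ and
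\[
Y_2=X,\qquad A=W^\sharp,\qquad B=(X')^\sharp,\qquad C=X'',\qquad R^*=k\log\kappa .
\]
The variable $E$ reveals each coordinate of $C$ with probability $\eps^2$ and erases it otherwise. Receiver~1 observes $E$ and $Y^\flat=[(I+\eps\Gamma)^{-1/2}Y]$.

The transition probabilities of $Y^\flat$ are computable. We replace them by rational ones, so close that the old and new outputs can be coupled with conditional entropy at most $\eps^3$ per use in both directions. This is possible by Fano's inequality. The replacement changes any mutual information involving $Y^\flat$ by at most $\eps^3$ per use.

\begin{theorem}\label{thm:second}
Let $\beta=\tr\Gamma$ and $c_0=5d(1+\beta)^3$. The following statements hold for both test channels.
\begin{enumerate}
\item[(a)] The pair $\big(\frac14q(\Gamma)\eps^2-c_0\eps^3,\ R^*-c_0\eps\big)$ belongs to $\Creg$ whenever it is nonnegative.
\item[(b)] Fix $b>0$. Every $(R_1,R_2)\in\Creg$ with $R_2\ge R^*-b\eps$ satisfies $R_1\le\frac14(q(\Gamma)+o(1))\eps^2$ as $\eps\to0$. The term $o(1)$ depends only on $\eps$, $\Gamma$ and $b$.
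\end{enumerate}
\end{theorem}
Part (a) is proved in Section~\ref{sec:testach} and part (b) in Section~\ref{sec:testconv}.

\subsection{Discussion}
When $R_2$ is close to $R^*$, the sequence $B^N$ must be nearly white Gaussian. The state sequence $A^N$ is exactly white Gaussian. The message $M_1$ is independent of $A^N$ by the model, and nearly independent of $B^N$ by confidentiality. It can therefore be carried only by the way in which these two sequences are coupled. To second order in $\eps$, the best couplings are orthogonal maps that mix different channel uses, and this produces \eqref{eq:q}. Removing either the state or the confidentiality constraint removes one of the two marginal conditions.

Theorem~\ref{thm:main}(a) excludes the usual kinds of capacity formula. Examples are a union of entropy inequalities over auxiliaries with computable cardinality bounds, and a union of log-determinant inequalities over an effectively compact set of covariance matrices. For such a region, a grid search eventually certifies any point outside it. The theorem also excludes a computable sequence of such outer bounds whose intersection is $\Creg$.

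Theorem~\ref{thm:gap} shows that the result is sharp in two respects. Since $\mathcal O$ is computable, a gap linear in the number of antennas can be attained. For finite alphabets, the region is single-letter with no noisy receiver and uncomputable with one.

Our statements concern algorithms that work for a whole family. We do not exhibit a single channel with a noncomputable region. We also do not settle the Gaussian problem with a bounded number of antennas or with only one message.

\subsection{Relation to past work}
Theorem~\ref{thm:inner} combines the schemes of \cite{SS,LMSY,CV}. For finite alphabets, a region of this form is due to Le Treust, Zaidi and Lasaulce \cite{LZL}. We give a short proof because we need continuous alphabets.

The term $I(V_t;V_{\bar t},Y_{\bar t})$ cannot be replaced by $I(V_t;Y_{\bar t}|V_{\bar t})$, as it is in \cite[Theorem 3.6]{NMK}. Take a constant state and $Y_1=Y_2=V_1=V_2=X$, a uniform bit. That bound then gives a positive confidential rate, although the receivers are identical.

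For a single confidential message, El-Halabi et al.\ \cite{EH} obtained a half-bit gap for the degraded scalar Gaussian channel, and Goldfeld, Cuff and Permuter \cite{GCP} improved the discrete inner bound. The choice of auxiliaries in Theorem~\ref{thm:gap} follows an idea used in distributed decode--forward \cite{LKK}.

The closest uncomputability result is due to Wydaeghe \cite{Wyd}, who also surveys results for discrete and quantum channels. He uses $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} to treat Gaussian networks with many relays or many users, encoding projections in the signal subspaces of different senders. We use the same source of undecidability. Our channel has one sender and two receivers, so all the tests must be carried by a single coupling, and a different converse is needed. Conditioning on a variable of small information, which we do twice, is in the spirit of pinning and stochastic localization \cite{Eldan}.

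\section{Proofs of achievability theorems}\label{sec:ach}
\subsection{Proof of Theorem~\ref{thm:inner}}\label{sec:inner}
If $R_t=0$, replace $V_t$ by a constant and ignore user $t$. Decrease the positive rates slightly, so that the remaining inequalities are strict. Mutual informations converge under refining quantizations, so we may assume that $V_1,V_2$ are finite. Choose $\tilde R_t>H(V_t|Y_t)$ such that
\[
R_t+\tilde R_t<\min\{H(V_t|W),H(V_t|V_{\bar t},Y_{\bar t})\},\qquad \sum_t(R_t+\tilde R_t)<H(V_1,V_2|W).
\]
Generate all variables i.i.d. Map $V_t^N$ by independent uniformly random functions to indices $(M_t,F_t)$ of rates $(R_t,\tilde R_t)$. The Slepian--Wolf and random-binning lemmas \cite{YAG} give the following, on average over the functions and up to $o(1)$ in total variation:
\begin{itemize}
\item $(F_t,Y_t^N)$ determines $V_t^N$, and hence $M_t$;
\item $(M_1,F_1,M_2,F_2)$ is uniform and independent of $W^N$;
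\item $(M_t,F_t)$ is uniform and independent of $Y_{\bar t}^N$.
\end{itemize}
These lemmas use only the law of large numbers for $-\log p(v|\cdot)$, so the conditioning variables may be continuous.

Now draw the four indices uniformly and independently of $W^N$. Let the encoder draw $X^N$ from its conditional law given these indices and $W^N$. By the second property, this changes the joint law by $o(1)$. Hence some fixed functions and some fixed value of $(F_1,F_2)$ give vanishing error probabilities, with $M_t$ within $o(1)$ of being independent of $Y_{\bar t}^N$. By continuity of conditional entropy, the leakage is $o(N)$.

Under a power constraint, the energy exceeds $N(P+\delta')$ with vanishing probability for any $\delta'>0$. Include this event when fixing $(F_1,F_2)$, send zero when it occurs, and append a fraction $O(\delta')$ of idle uses. Letting $\delta'\to0$ completes the proof.

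\subsection{Achievability in Theorem~\ref{thm:gap}}\label{sec:gapach}
Let $V_t$ be a conditionally independent copy of $Y_t$ given $(X,W)$. Put $i_t=I(X,W;V_t)$ and $\delta_t=I(X,W;V_t|Y_t)$. In the deterministic case, $\delta_t=0$. In the Gaussian case, $\delta_t\le h(V_t-Y_t)-h(Z_t)=\frac{r_t}2\log2$. The chain rule gives
\begin{align*}
I(V_t;Y_t)&=i_t-\delta_t,\\
I(V_t;W)&=i_t-I(X;Y_t|W),\\
I(V_t;V_{\bar t},Y_{\bar t})&\le i_t-I(X,W;Y_t|Y_{\bar t})+\delta_{\bar t},\\
I(V_1;V_2)+I(V_1,V_2;W)&=i_1+i_2-I(X;Y_1,Y_2|W).
\end{align*}
Each bound in Theorem~\ref{thm:inner} is thus at least the corresponding bound in \eqref{eq:outer} minus $\delta_1+\delta_2$. If one of the reduced rates is zero, take that user's auxiliary to be constant.

\subsection{Proof of Theorem~\ref{thm:second}(a)}\label{sec:testach}
Fix $m$, an orthogonal $dm\times dm$ matrix $O$, and an integer $\ell$. We apply Theorem~\ref{thm:inner} to $2\ell m$ channel uses, arranged as two groups of $\ell$ blocks of length $m$.

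Let $a_1,\dots,a_\ell$ and $a'_1,\dots,a'_\ell$ be the state vectors of the blocks. For the finite channel, the encoder first applies its own independent copy of $\sharp$, so these vectors are standard Gaussian in both cases. Let $V_1=\pi$ be a uniform permutation of $\{1,\dots,\ell\}$, independent of the state. Assign $Oa'_{\pi(i)}$ to block $i$ of the first group, and $Oa_i$ to block $\pi(i)$ of the second. The assigned vectors form a standard Gaussian sequence $S$ that is independent of $\pi$.

For the Gaussian channel, send $X'=\sqrt{1-\eps}\,S$ and an independent $X''\sim\mathcal N(0,(1-\eps)I)$. Put $V_2=(X'+\eps Z''',X'')$, where $Z'''\sim\gamma$ is independent. For the finite channel, send $X'=[S]$ and an independent uniform $X''$, and put $V_2=X$. In both cases,
\begin{equation}\label{eq:zero}
I(V_1;W)=I(V_1;V_2,Y_2)=0 .
\end{equation}

\emph{The rate of user 2.} In this paragraph, mutual informations are per channel use. Given $\pi$, the vector $(A,B)$ is standard Gaussian at each single use. Hence $I(A,B;Y|V_1)\le\eps\beta/2$. For the Gaussian channel,
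\begin{align*}
I(V_2;Y_2)&\ge\tfrac d2\log\tfrac1{\eps+\eps^2}+\tfrac k2\log\tfrac1\eps\ \ge\ R^*+I_E-\tfrac{d\eps}2,\\
I(V_2;V_1,W)&=\tfrac d2\log\big(1+\tfrac{1-\eps}{\eps^2}\big)\le d/\eps\le I_E,\\
I(V_2;V_1,Y_1)&\le I(X'';E)+I(A,B;Y|V_1)\le I_E+\eps\beta/2 .
\end{align*}
For the finite channel, the corresponding bounds are $(d+k)\log\kappa$, $d\log\kappa$ and $d\log\kappa+\eps\beta/2+\eps^3$. Also, by \eqref{eq:zero},
\[
I(V_1;V_2)+I(V_1,V_2;W)=I(V_2;V_1,W).
\]
Theorem~\ref{thm:inner} therefore permits $R_2=R^*-c_0\eps$ together with $R_1=I(V_1;Y_1)$.

\emph{The rate of user 1.} Let $y_i,y'_i$ be the observations of receiver~1 on the blocks, with $E$ discarded. The pairs $(y_i,y'_{\pi(i)})$ are i.i.d.\ copies of a pair $(y,y')$, and they are independent of $\pi$.

Let $\varphi$ be a quantizer with $L$ values and put $\varphi^\ell=(\varphi(y'_i))_{i\le\ell}$. Given its empirical distribution, $\varphi^\ell$ is uniform on a type class and independent of $y^\ell$. Each of $y^\ell$ and $\varphi^\ell$ is independent of $\pi$. Thus
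\[
I(\pi;y^\ell,\varphi^\ell)=I(y^\ell;\varphi^\ell|\pi)-I(y^\ell;\varphi^\ell)\ge\ell\, I(y;\varphi(y'))-L\log(\ell+1).
\]
Let $\ell\to\infty$ and then refine $\varphi$. The rate $I(y;y')/(2m)$ is achievable.

To estimate this rate, put
\[
\Gamma_\eps=\Gamma(I+\eps\Gamma)^{-1},\qquad \Lambda=\eps\,\Gamma_\eps^{1/2}J_O\Gamma_\eps^{1/2}.
\]
If $z,z'$ are each standard Gaussian, with any joint law, then
\begin{equation}\label{eq:corr}
I(z;z')=D(z\Vert\gamma|z')\ge\tfrac12\big\|\E[z|z']\big\|^2\ge\E\langle z,\Lambda z'\rangle-\tfrac12|\Lambda|^2 .
\end{equation}
Let $z,z'$ be the values of $(I+\eps\Gamma)^{-1/2}Y$ on two paired blocks. Each is standard Gaussian.

For the Gaussian channel, $z,z'$ are jointly Gaussian with cross-covariance $\sqrt{1-\eps}\,\Lambda$. The first inequality in \eqref{eq:corr} gives $I(y;y')\ge\frac12(1-\eps)|\Lambda|^2$.

For the finite channel, apply \eqref{eq:corr} to $[z]^\sharp$ and $[z']^\sharp$. Compare them with the vectors obtained from the unquantized inputs $(a,Oa')$ and $(a',Oa)$ and the same noises. The latter vectors have cross-covariance $\Lambda$. Each differs from its quantized counterpart by at most $2\eps^3\sqrt{2dm}$ in the norm $\|\cdot\|$. Since $|\Lambda|\le\sqrt{2dm}$, we obtain
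\[
I(y;y')\ge\tfrac12|\Lambda|^2-8dm\eps^3-2m\eps^3 ,
\]
where the last term accounts for the rational replacement.

Finally, $\Gamma_\eps\succeq\Gamma/(1+\eps\beta)$ gives $|\Lambda|^2\ge\eps^2(1+\eps\beta)^{-2}\tr((\Gamma J_O)^2)$. Take the supremum over $m$ and $O$, and use $q(\Gamma)\le2d\beta^2$. We can achieve
\[
R_1=\frac{(1-\eps)\,q(\Gamma)\eps^2}{4(1+\eps\beta)^2}-(4d+1)\eps^3\ \ge\ \tfrac14q(\Gamma)\eps^2-c_0\eps^3 .
\]

\section{Proofs of converse theorems}\label{sec:conv}
In this section, variables denote whole blocks of $N$ uses.

\subsection{Converse in Theorem~\ref{thm:gap}}\label{sec:gapconv}
Fano's inequality, confidentiality and the independence of the messages from the state give, up to $o(N)$,
\[
NR_t\le I(M_t;Y_t|Y_{\bar t}),\qquad NR_t\le I(M_t;Y_t|W),\qquad N(R_1+R_2)\le I(M_1,M_2;Y_1,Y_2|W).
\]
In the deterministic case, bound each term by the corresponding conditional entropy of the outputs. In the Gaussian case, bound it by that conditional differential entropy minus the noise entropy. Subadditivity and concavity reduce these expressions to the law of $(X,W)$ at a uniformly random time. In the Gaussian case, they can only increase when this law is replaced by a centered Gaussian law with the same second moments. This gives \eqref{eq:outer}, and $\mathcal O$ is closed.

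\subsection{A second-order bound for couplings}
We use Talagrand's inequality \cite{Tal}: a law at relative entropy $D$ from $\gamma$ can be coupled to $\gamma$ with mean squared distance at most $2D$.

\begin{lemma}\label{lem:core}
Fix $\Gamma$ and $c_1$. Let $T=(A,B)\in\R^{dN}\times\R^{dN}$ and $U$ satisfy
\begin{gather}
D(A\Vert\gamma|U)+D(B\Vert\gamma|U)\le c_1\eps N,\label{eq:H1}\\
\big\|\E[T|U,V]\big\|^2\le c_1\big(\eps^{-1/2}I(V;T|U)+\eps^{3/2}N\big)\label{eq:H2}
\end{gather}
for every $V$ jointly distributed with $(U,T)$. If $Z\sim\gamma$ is independent of $(U,T)$, then
\[
I(U;\sqrt\eps\,\Gamma^{1/2}T+Z)\le\tfrac14\big(q(\Gamma)+o(1)\big)\eps^2N
\]
as $\eps\to0$, uniformly in $N$ and in the law of $(U,T)$.
\end{lemma}

\noindent\emph{Proof.} Fix $\eta\in(0,1)$. Constants $c$ depend only on $\Gamma$ and $c_1$. Constants in $O(\cdot)$ may also depend on $\eta$. We take $\eps$ small in terms of $\Gamma,c_1,\eta$. Write $q=q(\Gamma)$, $\xi=\Gamma^{1/2}T$ and $Y_s=\sqrt s\,\xi+Z$.

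The plan is to find a signal-to-noise ratio at which the best estimator of $\xi$ is nearly linear, to bound that estimator by $q$, and to transfer the bound to smaller ratios.

\smallskip\noindent\emph{Step 1: Gaussian marginals.} Given any $V$, apply Talagrand's inequality to $A$ and $B$ separately, conditionally on $(U,V)$. We obtain $T_0=(A_0,B_0)$, each half of which is standard Gaussian given $(U,V)$. With $\xi_0=\Gamma^{1/2}T_0$ and $\Delta=\xi-\xi_0$, \eqref{eq:H1} gives
\begin{equation}\label{eq:proxy}
\big\|\E[\xi|U,V]\big\|^2\le\|\Delta\|^2\le c\big(\eps N+I(V;T|U)\big).
\end{equation}
In particular, $\|T\|^2\le cN$.

The matrix $\Sigma=\E[\xi_0\xi_0^T|U,V]$ equals $\Gamma^{1/2}(I+J_O)\Gamma^{1/2}$, where $O=\E[B_0A_0^T|U,V]$ is a contraction. Thus $\Sigma\preceq cI$. Let $T_n\in\R^{2d}$ be the part of $T$ at time $n$, and put
\[
K=\frac1N\sum_n\E[T_nT_n^T],\qquad \sigma=2\tr(\Gamma^2K)-\tr\Gamma^2 .
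\]
Whenever $I(V;T|U)\le\eps N$, we have
\begin{equation}\label{eq:Sigma}
\|\Sigma\|^2=2\|\Gamma T_0\|^2-N\tr\Gamma^2+\E\tr\big((\Gamma J_O)^2\big)\le(\sigma+q+c\sqrt\eps)N .
\end{equation}

\smallskip\noindent\emph{Step 2: The estimator.} For a given $s>0$, define
\[
g=\E[\xi|U,Y_s],\qquad \Phi=\operatorname{Cov}(\xi|U,Y_s),\qquad f(s)=\|g\|^2 .
\]
We write $g(y)$ and $\Phi(y)$ for the same functions evaluated at another observation $y$, suppressing $U$. The Jacobian of $g$ is $\sqrt s\,\Phi$. The standard identities \cite{GSV,PP} are
\begin{equation}\label{eq:immse}
I(\xi;Y_s|U)=\frac12\int_0^s\big(\|\xi\|^2-f(u)\big)\,du,\qquad f'(s)=\|\Phi\|^2 .
\end{equation}
Taking $V=Y_s$ in \eqref{eq:proxy} gives $f(s)\le c(s+\eps)N$. Hence $x(s)=f(s)/(sN)$ lies in a fixed interval $[0,c_2]$ for all $s\ge\eps$. Put $\Theta=\eta^{-1}e^{c_2/\eta}$. From now on, $s\le\Theta\eps$.

\smallskip\noindent\emph{Step 3: A variable of small information.} Conditionally on $U$, form the Markov chain
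\[
\xi\to Y'\to\xi'\to V,
\]
independently of $Z$. Here $Y'$ is an observation of $\xi$ at ratio $s$, $\xi'$ is drawn from the posterior given $(U,Y')$, and $V$ is a fresh observation of $\xi'$ at ratio $s$. Each of $(U,\xi,Y')$, $(U,\xi',Y')$ and $(U,\xi',V)$ has the law of $(U,\xi,Y_s)$. The observations $Y',V$ are independent given $(U,\xi')$. By \eqref{eq:immse},
\begin{equation}\label{eq:smallinfo}
I(V;T|U)\le I(V;Y'|U)=2I(\xi;Y_s|U)-I(\xi;Y_{2s}|U)\le sf(2s)=O(\eps^2)N .
\end{equation}
Let $\bar g(\xi)=\E[g|U,\xi]$. Using \eqref{eq:H2} and \eqref{eq:smallinfo},
\begin{equation}\label{eq:gbar}
\|\bar g\|^2=\E\langle g(Y'),g(V)\rangle=\E\langle\xi,g(V)\rangle\le\big\|\E[\xi|U,V]\big\|\sqrt{f(s)}=O(\eps^{5/4})N .
\end{equation}

\smallskip\noindent\emph{Step 4: Choice of scale.} Given $(U,\xi)$, expand $g$ in Hermite polynomials of $Z$. With $\bar\Phi(\xi)=\E[\Phi|U,\xi]$,
\[
g=\bar g+\sqrt s\,\bar\Phi Z+\rho,
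\]
where $\rho$ contains only terms of degree at least two. Its Jacobian in $Z$ is $\sqrt s(\Phi-\bar\Phi)$, so $s\|\Phi-\bar\Phi\|^2\ge2\|\rho\|^2$. By orthogonality,
\begin{equation}\label{eq:defect}
e(s):=sf'(s)-f(s)+\|\bar g\|^2=s\|\Phi-\bar\Phi\|^2-\|\rho\|^2\ \ge\ \max\Big\{\|\rho\|^2,\ \frac s2\|\Phi-\bar\Phi\|^2\Big\}.
\end{equation}
In particular $e\ge0$, and \eqref{eq:gbar} gives
\begin{equation}\label{eq:mono}
x'(u)\ge-O(\eps^{5/4})/u^2,\qquad 0<u\le\Theta\eps .
\end{equation}
The interval $[\eps/\eta,\Theta\eps]$ has logarithmic length $c_2/\eta$, and $0\le x\le c_2$ on it. It therefore contains a point $s$ with $sx'(s)\le\eta$. Fix this point. For small $\eps$,
\begin{equation}\label{eq:good}
\eps\le\eta s,\qquad f'(s)\le(x(s)+\eta)N\le cN,\qquad \|\bar g\|^2\le\eta sN,\qquad e(s)\le2\eta sN .
\end{equation}

\smallskip\noindent\emph{Step 5: Linearization.} Put $L=\Phi(V)$, so that $\|L\|^2=f'(s)$. Pass from $L$ to $\bar\Phi(\xi')$, then to $\Phi(Y')$, and then to $\bar\Phi(\xi)$. Each of the three differences has norm $\|\Phi-\bar\Phi\|$. By \eqref{eq:defect} and \eqref{eq:good}, $\|L-\bar\Phi(\xi)\|\le6\sqrt{\eta N}$. Since $Z$ is independent of $(U,\xi,V)$, it follows that
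\begin{equation}\label{eq:lin}
\|g-\sqrt s\,LZ\|\le c\sqrt{\eta sN}.
\end{equation}

We next remove the large eigenvalues of $L$. Let $\Pi$ project onto the eigenspaces with eigenvalues above $\eps^{-3/4}$, and put $L_0=(I-\Pi)L$. Then
\[
\E\tr\Pi\le\eps^{3/2}\|L\|^2\le c\eps^{3/2}N .
\]
Apply Step~1 with the present $V$. By \eqref{eq:smallinfo}, $\|\Delta\|^2\le c\eps N$ and \eqref{eq:Sigma} holds. Both $\Pi$ and $L_0$ are functions of $(U,V)$, and $\Sigma\preceq cI$. Consequently,
\begin{equation}\label{eq:trunc}
\|\Pi\xi\|^2\le c\eps N,\qquad \|L_0\xi_0\|^2\le cN,\qquad \|L_0\xi\|^2\le c\eps^{-1/2}N .
\end{equation}
Define
\[
r=(I-\Pi)g-\sqrt s\,L_0Y_s=(I-\Pi)(g-\sqrt s\,LZ)-sL_0\xi .
\]
By \eqref{eq:lin}, \eqref{eq:trunc} and $s\le\Theta\eps$, we have $\|r\|\le c\sqrt{\eta sN}$ for small $\eps$.

The vector $r$ is a function of $(U,V,Y_s)$. Since $I(V,Y_s;T|U)\le csN$, \eqref{eq:proxy} gives $\|\E[\xi|U,V,Y_s]\|^2\le csN$. Therefore $\E\langle\xi,r\rangle\le c\sqrt\eta\,sN$. Also,
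\[
\E\langle\xi,\Pi g\rangle\le\|\Pi\xi\|\,\|g\|\le c\sqrt\eta\,sN .
\]
Substituting $g=\Pi g+r+\sqrt s\,L_0Y_s$ into $f(s)=\E\langle\xi,g\rangle$, we obtain
\[
f(s)\le s\,\E\langle\xi,L_0\xi\rangle+c\sqrt\eta\,sN .
\]
Writing $\xi=\xi_0+\Delta$,
\begin{align*}
\E\langle\xi,L_0\xi\rangle&\le\E\tr(L_0\Sigma)+2\|L_0\xi_0\|\,\|\Delta\|+\eps^{-3/4}\|\Delta\|^2\\
&\le\tfrac12\big(f'(s)+\|\Sigma\|^2\big)+c\eps^{1/4}N .
\end{align*}
With \eqref{eq:Sigma} and \eqref{eq:good}, this gives $x(s)\le\frac12(x(s)+\sigma+q)+c\sqrt\eta$. Hence
\[
x(s)\le\sigma+q+c\sqrt\eta .
\]

\smallskip\noindent\emph{Step 6: Integration.} By \eqref{eq:mono}, $x(u)\le x(s)+O(\eps^{1/4})$ for $\eta\eps\le u\le\eps$. For $u<\eta\eps$, we use $f(u)\le c\eps N$. Thus
\[
\int_0^\eps f(u)\,du\le\tfrac12(\sigma+q+c\sqrt\eta)\,\eps^2N .
\]
We have $\tr((\Gamma K)^2)=\sigma+|\Gamma^{1/2}(K-I)\Gamma^{1/2}|^2\ge\sigma$. The Gaussian entropy bound therefore gives
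\[
I(\xi;Y_\eps)\le\frac N2\log\det(I+\eps\Gamma K)\le\frac\eps2\|\xi\|^2-\frac{\sigma\eps^2N}4+c\eps^3N .
\]
Subtract $I(\xi;Y_\eps|U)$, as given by \eqref{eq:immse}. The terms in $\|\xi\|^2$ and $\sigma$ cancel, leaving
\[
I(U;Y_\eps)\le\tfrac14(q+c\sqrt\eta)\,\eps^2N .
\]
Since $\eta$ was arbitrary, the lemma follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:second}(b)}\label{sec:testconv}
Constants $c$ now depend only on $\Gamma$ and $b$. In particular, they do not depend on $k$ or $\kappa$. Fix a small $\eps$, and take $N$ so large that the Fano and leakage terms are at most $\eps^3N$.

Let $\mu$ denote the standard Gaussian law for the Gaussian channel, and the uniform law for the finite one. Put $D_2=D(Y_2\Vert\mu)$. Let $\nu$ be the law of $E$ when $C\sim\mu$. For every Markov chain $V\to C\to E$,
\begin{equation}\label{eq:sdpi}
D(E\Vert\nu|V)\le\eps^2D(C\Vert\mu|V).
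\end{equation}
In the Gaussian case, this is the entropy decay of the Ornstein--Uhlenbeck semigroup, a form of the logarithmic Sobolev inequality \cite{Gross}. In the finite case, it is Shearer's inequality for a random subset of coordinates.

\smallskip\noindent\emph{The output of receiver 2 is nearly white.} Since $M_2\to X\to Y_2\to E$ is a Markov chain,
\[
NR_2-c\eps^3N\le I(M_2;Y_2)-I(M_2;E)\le I(X;Y_2)-I(X;E).
\]
For the finite channel, the right side equals $NR^*-D_2+D(E\Vert\nu)$.

For the Gaussian channel, there is an additional term $\frac12(\alpha+(1-\eps^2)\alpha')$, where $\alpha=\|B\|^2-Nd$ and $\alpha'=\|C\|^2-Nk$. The power constraint gives $\alpha+\alpha'\le0$. Talagrand's inequality gives $\alpha\le Nd+4D_2$. The additional term is thus at most $\frac12\eps^2(Nd+4D_2)$.

In both cases, \eqref{eq:sdpi} and $R_2\ge R^*-b\eps$ imply
\begin{equation}\label{eq:white}
D(B\Vert\gamma)\le D_2\le c\eps N .
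\end{equation}

\smallskip\noindent\emph{The observation $E$ is negligible for user 1.} By \eqref{eq:white}, we have $\|B\|^2\le cN$. Hence $I(Y;Y_2|M_1)\le I(Y;A,B|M_1)\le c\eps N$. By \eqref{eq:sdpi},
\[
I(M_1,Y;E)\le\eps^2\big(D_2+I(M_1;Y_2)+I(Y;Y_2|M_1)\big)\le c\eps^3N .
\]
Fano's inequality now gives, for both channels,
\begin{equation}\label{eq:R1}
NR_1\le I(M_1;Y)+c\eps^3N .
\end{equation}

\smallskip\noindent\emph{Conditioning.} The sequence $B$ may still contain a weak but decodable codeword, which would violate \eqref{eq:H2}. We remove it as follows. For any $F$ jointly distributed with $B$, define
\[
\Psi(F)=\big\|\E[B|F]\big\|^2-\eps^{-1/2}I(F;B).
\]
By Talagrand's inequality, $\Psi(F)\le2D_2-(\eps^{-1/2}-2)I(F;B)$. A constant $F$ has $\Psi\ge0$. Choose $F$ with $\Psi(F)\ge\max\{0,\ \sup\Psi-\eps^{3/2}N\}$, and generate it from $B$ alone. Then
\begin{equation}\label{eq:F}
I(F;B)\le c\eps^{3/2}N,\qquad I(M_1;F,B)=I(M_1;B)\le\eps^3N .
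\end{equation}
Put $U=(M_1,F)$, $\tilde B=B-\E[B|F]$ and $T=(A,\tilde B)$. We verify the hypotheses of Lemma~\ref{lem:core}.

The vector $A$ is standard Gaussian and independent of $M_1$, so $D(A\Vert\gamma|U)=I(A;U)\le I(F;B)$. Centering decreases relative entropy from $\gamma$, so
\[
D(\tilde B\Vert\gamma|U)\le D(B\Vert\gamma)+I(F;B)+I(M_1;B|F).
\]
With \eqref{eq:white} and \eqref{eq:F}, this proves \eqref{eq:H1}.

For any $V$, the inequality $\Psi(F,M_1,V)\le\Psi(F)+\eps^{3/2}N$ reads
\[
\big\|\E[\tilde B|U,V]\big\|^2\le\eps^{-1/2}\big(I(M_1;B|F)+I(V;B|U)\big)+\eps^{3/2}N .
\]
Talagrand's inequality also gives
\[
\big\|\E[A|U,V]\big\|^2\le2I(A;U,V)\le2I(F;B)+2I(V;T|U).
\]
These two bounds and \eqref{eq:F} prove \eqref{eq:H2}.

Given $F$, the vector $Y$ is a known translate of $\sqrt\eps\,\Gamma^{1/2}T+Z$. Therefore
\[
I(M_1;Y)\le I(M_1;F)+I(M_1;Y|F)\le\eps^3N+I(U;\sqrt\eps\,\Gamma^{1/2}T+Z).
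\]
Lemma~\ref{lem:core} and \eqref{eq:R1} complete the proof.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
The following lemma is proved in the appendix.

\begin{lemma}\label{lem:halting}
From a Turing machine $\mathsf M$, one can compute a sequence of rational positive definite matrices $\Gamma_i$ and positive rationals $\theta_i$ with the following properties. If $\mathsf M$ halts, then $q(\Gamma_i)\ge\theta_i$ for all $i$. Otherwise, $q(\Gamma_i)<\theta_i$ for some $i$.
\end{lemma}

Fix either family of channels. For each $i$, let $c_0$ be the constant of Theorem~\ref{thm:second} for $\Gamma_i$. For each $\eps=1/j$ smaller than both $\theta_i/(4c_0)$ and $1/(c_0+1)$, form the test channel for $(\Gamma_i,\eps)$. Form also a rational pair with
\[
R_1=\tfrac14\theta_i\eps^2-c_0\eps^3,\qquad R^*-(c_0+1)\eps\le R_2\le R^*-c_0\eps .
\]
The pair is nonnegative because $R^*\ge1$.

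If $\mathsf M$ halts, Theorem~\ref{thm:second}(a) places every such pair in the capacity region of its channel. If $\mathsf M$ does not halt, choose $i$ with $q(\Gamma_i)<\theta_i$. Theorem~\ref{thm:second}(b), with $b=c_0+1$, excludes the pair for all sufficiently small $\eps$.

Suppose that an algorithm as in part (a) exists, and run it on all these instances in parallel. Some run stops exactly when $\mathsf M$ does not halt. This is impossible, since the set of non-halting machines is not recursively enumerable.

For part (b), take $\ell$ parallel copies of a channel of size $a$, with total power $\ell P$ in the Gaussian case. The product belongs to the same family and has capacity region $\ell\Creg$. Its size $a_\ell$ is at most $\ell a$ and tends to infinity. An approximation within $g$ therefore determines $\Creg$ within the computable error $g(a_\ell)/\ell$, which tends to zero. Since $\Creg$ is closed, this eventually certifies any pair outside it, contradicting part (a).

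\section{Conclusions}\label{sec:concl}
Side-information and confidentiality each have an exact solution on Gaussian MIMO and semi-deterministic broadcast channels. Together, they make the two-user capacity region uncomputable over each family. For Gaussian channels, the smallest gap that an algorithm can guarantee grows linearly with the number of antennas, in the sense of Theorems~\ref{thm:gap} and~\ref{thm:main}. Whether the region is computable for a bounded number of antennas is not decided here.

\appendix
\section{Proof of Lemma~\ref{lem:halting}}
For matrices made of $m\times m$ blocks, write $\tau=\tr/m$ and $|S|_\tau^2=\tau(S^TS)$.

We use $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} in its synchronous form \cite[Theorem 1.1]{BCV}. From $\mathsf M$, one can compute a finite set $\mathcal E$ of question--answer pairs $e=(x,a)$, and a set $\mathcal F\subseteq\mathcal E^2$ of losing combinations, with the following property. A \emph{strategy} is a family of $m\times m$ orthogonal projections $\Pi_e$, for some $m$, such that $\sum_a\Pi_{x,a}=I$ for every question $x$. Its \emph{loss} is $\sum_{(e,e')\in\mathcal F}\tau(\Pi_e\Pi_{e'})$. If $\mathsf M$ halts, some strategy has loss zero. Otherwise, every strategy has loss at least $1/2$.

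We have dropped the question probabilities from the usual statement, which only increases the loss. We may take the projections to be real, by writing complex entries as real $2\times2$ blocks.

\smallskip\noindent\emph{A quadratic penalty.} Let $d=2+3|\mathcal E|$. Call a $dm\times dm$ matrix $O$ \emph{admissible} if it is symmetric, orthogonal and block diagonal, with the following blocks:
\begin{itemize}
\item blocks $u$, $u'$ and $v_e$ ($e\in\mathcal E$) of order $m$;
\item blocks $O_e$ ($e\in\mathcal E$) of order $2m$.
\end{itemize}
Put
\[
F_e=\frac{u+v_e}2,\qquad N_e=\frac15\begin{pmatrix}3u&4v_e\\4v_e&-3u'\end{pmatrix},
\]
and define
\begin{align*}
p(O)&=|u-u'|_\tau^2+\sum_e|O_e-N_e|_\tau^2+\sum_x\Big|u-\sum_aF_{x,a}\Big|_\tau^2,\\
\lambda(O)&=\sum_{(e,e')\in\mathcal F}\tau(F_eF_{e'}).
\end{align*}
A strategy of loss zero gives $p=\lambda=0$, by taking $u=u'=I$, $v_e=2\Pi_e-I$ and $O_e=N_e$.

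Conversely, suppose that $p(O)\to0$. Write $\approx$ for equality up to $o(1)$ in $|\cdot|_\tau$, uniformly in $m$. All the matrices involved have bounded operator norm. From $O_e^2=I$ we get $N_e^2\approx I$, and the off-diagonal block gives $uv_e\approx v_eu$. The symmetric matrices $\Pi'_e=(uF_e+F_eu)/2$ then satisfy
\[
(\Pi'_e)^2\approx\Pi'_e,\qquad \sum_a\Pi'_{x,a}\approx I,\qquad \tau(\Pi'_e\Pi'_{e'})=\tau(F_eF_{e'})+o(1).
\]
Such a family is close to a strategy, by a standard rounding argument \cite{KPS}. Indeed, fix $x$ and round each $\Pi'_{x,a}$ spectrally to a projection $Q_a$. Then
\[
\sum_{a\ne a'}|Q_aQ_{a'}|_\tau^2=\tau\Big(\big(\textstyle\sum_aQ_a\big)^2-\sum_aQ_a\Big)=o(1).
\]
Number the answers by distinct integers and let $H=\sum_aaQ_a$. For each fixed polynomial $h$, we have $h(H)\approx\sum_ah(a)Q_a$. Thus $H$ is close to a symmetric matrix with spectrum in the answer set. The spectral projections of that matrix are close to the $Q_a$, and they form a strategy.

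If $\mathsf M$ does not halt, it follows that $\lambda\ge\frac12-o(1)$ as $p\to0$. Since $\lambda$ is bounded, there is an integer $L$ such that
\begin{equation}\label{eq:sound}
Lp(O)+\lambda(O)\ge\tfrac14\qquad\text{for every admissible }O .
\end{equation}

\smallskip\noindent\emph{Writing the penalty as one trace.} For each $L$, we construct a rational $b_L$ and rational symmetric $d\times d$ matrices $S_L,S'_L$ with zero diagonal such that
\begin{equation}\label{eq:trace}
Lp(O)+\lambda(O)=b_L-\tau(S_LO^TS'_LO)\qquad\text{for every admissible }O .
\end{equation}
Index the diagonal blocks of $O$ by $\alpha$. On expanding the left side, all squared terms are constants. Each unordered pair of distinct blocks contributes at most one term, of the form $w\,\tau(O_\alpha^{ij}O_{\alpha'})$. Here $O_{\alpha'}$ has order $m$, and $O_\alpha^{ij}$ is an $m\times m$ sub-block of $O_\alpha$. On the other hand,
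\[
\tau(SO^TS'O)=\sum_{\alpha,\alpha'}\tau(S_{\alpha\alpha'}O_{\alpha'}S'_{\alpha'\alpha}O_\alpha).
\]
Let $S_{\alpha\alpha'}$ be $-w/2$ times the $j$th coordinate column, and let $S'_{\alpha'\alpha}$ be the $i$th coordinate row. Complete both matrices symmetrically. The two orderings of the pair then contribute $-w\,\tau(O_\alpha^{ij}O_{\alpha'})$, which proves \eqref{eq:trace}.

\smallskip\noindent\emph{Enforcing admissibility.} Let $G$ be a diagonal $d\times d$ matrix that is constant on each block, with distinct positive integer values on distinct blocks. For orthogonal $O$,
\[
\tau(GOGO)=\tr G^2-\tfrac12|GO-O^TG|_\tau^2 .
\]
The last term vanishes when $O$ is admissible. Conversely, suppose that $GO\approx O^TG$. Then
\[
G^2=(GO)(O^TG)\approx(O^TG)(GO)=O^TG^2O .
\]
Thus $O$ nearly commutes with $G^2$, so its off-diagonal blocks are small. Its diagonal blocks are then nearly symmetric and nearly orthogonal. Symmetrize them and replace their eigenvalues by signs. This gives an admissible matrix $\approx O$.

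\smallskip\noindent\emph{The matrices $\Gamma_i$.} For positive integers $L,L'$, choose an integer $z$ large enough that
\[
\Gamma=\begin{pmatrix}zI+S_L&L'G\\L'G&zI+S'_L\end{pmatrix}\succ0,\qquad
\theta=2\big(z^2d+L'^2\tr G^2+b_L\big)>0 .
\]
For orthogonal $O$, block multiplication and $\tr S_L=\tr S'_L=0$ give
\[
\tau\big((\Gamma J_O)^2\big)=2\big(z^2d+\tau(S_LO^TS'_LO)+L'^2\tau(GOGO)\big).
\]
Therefore
\[
q(\Gamma)=\theta-2\inf_{m,\,O}\Big\{b_L-\tau(S_LO^TS'_LO)+\tfrac12L'^2|GO-O^TG|_\tau^2\Big\}.
\]
If $\mathsf M$ halts, the infimum is at most zero for all $L,L'$.

Otherwise, fix $L$ as in \eqref{eq:sound} and let $L'\to\infty$. Any $O$ for which the expression in braces is below $1/8$ has $|GO-O^TG|_\tau=O(1/L')$. It is therefore within $o(1)$ of an admissible matrix. By \eqref{eq:sound} and \eqref{eq:trace}, the expression is then at least $\frac14-o(1)$, a contradiction. Hence $q(\Gamma)\le\theta-\frac14$ for large $L'$. Enumerating the pairs $(L,L')$ proves the lemma.

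\end{document}
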